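# Revenue Guarantee Equivalence with Correlated Values: An Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of one good knows the expected highest and second-highest of $n\ge2$ private values in $[0,1]$, and nothing else about their joint distribution. We compare the best revenue guarantee of dominant-strategy incentive compatible (DIC), ex post individually rational mechanisms with the worst-case optimal revenue of Bayesian incentive compatible (BIC) mechanisms. The two are equal if and only if the expected second-highest value is zero or at least an explicit threshold, which does not depend on $n$. In every other case, a single finite mechanism with side bets and an opt-out message has a strictly higher guarantee, across all common-prior equilibria, than every such DIC mechanism. (JEL C72, D44, D82.)

## 1 Introduction

When values are independent and their distribution is known, a seller loses nothing by insisting on dominant strategies (Myerson, 1981). When values are correlated in a known way, side bets often let her do much better (Crémer and McLean, 1988). Such bets are tailored to the correlation, so one might expect them to be useless to a seller who does not know it.

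Bachrach, Chen, Talgam-Cohen, Yang, and Zhang (2026) confirm this expectation for a seller who knows either the expected highest value $\mu$ or the expected second-highest value $\eta$. They establish *robust DIC–BIC equivalence*: the best guarantee of a dominant-strategy mechanism equals the lowest optimal Bayesian revenue consistent with the seller's information. For i.i.d. values, they also establish it when both statistics are known. This leaves one case. The records of a sealed-bid second-price auction (SPA) reveal both statistics, and the bids need not be independent. Does the equivalence survive?

We answer this question for values in $[0,1]$, every $n\ge2$, and every feasible $(\mu,\eta)$ with $0<\mu<1$ (Theorem 1). Let $\bar\eta(\mu)$ be the expected second-highest value of *two* i.i.d. equal-revenue bidders whose expected highest value is $\mu$. The equivalence holds if $\eta=0$ or $\eta\ge\bar\eta(\mu)$, as follows readily from Bachrach et al. Our contribution is that it fails everywhere in between. For example, at $\mu=0.5$ it fails exactly when $0<\eta<\bar\eta(0.5)\approx0.2095$. Each statistic alone provides a foundation for dominant strategies, but the two together may not.

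| Seller's information | I.i.d. values | Arbitrary correlation |
|---|---|---|
| $\mu$ | Holds | Holds |
| $\eta$ | Holds | Holds |
| $\mu$ and $\eta$ | Holds | **Holds iff $\eta=0$ or $\eta\ge\bar\eta(\mu)$** |

*Table 1: Robust DIC–BIC equivalence. The entries not in bold are due to Bachrach et al. (2026).*

A gap between the two benchmarks would not by itself show that the seller can do better, since the Bayesian benchmark lets the mechanism depend on the distribution. We therefore construct one finite mechanism, depending only on $(n,\mu,\eta)$, that beats the best dominant-strategy guarantee in every equilibrium under every feasible distribution.

In this mechanism, each bidder submits a list of numbers and can always append her value to it. Suitable side bets turn this deviation into a revenue bound in which bidders stop at *independent* random positions along their lists, however their values are correlated. We exploit this independence in two ways. If the SPA is the best dominant-strategy mechanism, we improve on it by treating the positions of the top two bidders as quantiles. Otherwise, we run a nearly optimal dominant-strategy mechanism on bids that are inflated according to position.

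The result has limits. We do not compute the two benchmarks throughout the region where they differ, and the general improvement we establish is small. Our mechanisms use large transfers of either sign, so participation is voluntary at the interim stage but may be regretted ex post.

Section 2 sets out the model, Section 3 states the result, and Section 4 constructs the mechanisms. Appendix A collects the remaining proofs. We close this section with the related literature.

Chung and Ely (2007) give a maxmin foundation for dominant strategies under a regularity condition, allowing beliefs that have no common prior. Our bidders share a prior, which the seller does not know. Che (2022), He and Li (2022), and Zhang (2021) study unknown correlation with known means or marginals within restricted classes of mechanisms. Che also shows by example that the optimality of his auction does not extend to all Bayesian mechanisms. Tang and Wang (2026) study independent bidders when the distribution of one order statistic is known. We compare against *every* ex post individually rational dominant-strategy mechanism, without having to identify the best one.

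Our method builds on the use of local deviations to bound equilibrium revenue in Bergemann, Brooks, and Morris (2016), Du (2018), and Brooks and Du (2021a, 2021b, 2024). The independent geometric positions, and the use of transfers to redistribute slack across message profiles, come from that literature. Our deviation also records the bidder's value, which lets us exploit private values. Conditioning on the lower bids follows the lookahead auctions of Ronen (2001).

## 2 Model

### 2.1 Auction Environment and Information

One good is for sale to $n\ge2$ bidders with quasilinear utility and private values in $V=[0,1]$. Write $v_{(1)}\ge v_{(2)}\ge\cdots$ for the ordered values. The seller knows only that their joint distribution belongs to
$$\mathcal G(\mu,\eta)=\{G\in\Delta(V^n):\ \mathbb E_G[v_{(1)}]=\mu,\ \mathbb E_G[v_{(2)}]=\eta\}.$$
Such distributions are called feasible.

Let $F_k$ be the equal-revenue distribution with $\Pr(v\ge p)=k/p$ for $p\in[k,1]$. The expected order statistics of two independent draws from $F_k$ are
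$$\mu_k=k^2-2k\ln k,\qquad \eta_k=2k-k^2 .$$
Both increase strictly from $0$ to $1$ on $(0,1)$. Define the threshold by
$$\bar\eta(\mu_k):=\eta_k .$$
Finally, let $a^*\in(0,1)$ solve $a^*(1-\ln a^*)=\mu$.

### 2.2 Robust DIC–BIC Equivalence

A direct mechanism consists of Borel allocation and payment rules $(x,t)$. It is a *dominant-strategy mechanism* if it is DIC and ex post individually rational. It is a *Bayesian mechanism under $G$* if, for almost every own value, truth-telling is an interim best response and yields a nonnegative interim payoff. Let $\mathrm{OPT}^{\rm BIC}(G)$ be the supremum of revenue over the latter class. Following Bachrach et al. (2026), define
$$\underline R^{\rm DIC}(\mu,\eta)=\sup_{M}\ \inf_{G\in\mathcal G(\mu,\eta)}\mathrm{Rev}(M,G),\qquad 
\overline R^{\rm BIC}(\mu,\eta)=\inf_{G\in\mathcal G(\mu,\eta)}\mathrm{OPT}^{\rm BIC}(G),$$
where $M$ ranges over dominant-strategy mechanisms. The SPA earns $\eta$, so $\eta\le\underline R^{\rm DIC}\le\overline R^{\rm BIC}$. Robust DIC–BIC equivalence means that the second inequality is an equality.

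### 2.3 Revenue Guarantees of Finite Mechanisms

A *finite mechanism* $\Gamma$ gives each bidder finitely many messages. One of them is an opt-out, under which she receives and pays nothing. A joint distribution of values and messages is *obedient* if no bidder gains by replacing her message with a Borel function of her value and her message. Let $\mathrm{Guar}(\Gamma)$ be the infimum of expected revenue over obedient distributions whose value marginal is feasible.

Every Bayes–Nash equilibrium induces an obedient distribution. This remains true if the bidders observe further signals drawn from a common prior. Thus $\mathrm{Guar}(\Gamma)$ bounds revenue in all such equilibria. Equilibria exist whenever there are finitely many types. The next lemma avoids the question of their existence for general $G$.

**Lemma 1.** *For every finite mechanism $\Gamma$ and every $G\in\Delta(V^n)$, there is an obedient distribution with value marginal $G$ whose revenue is attained by a Bayesian mechanism under $G$. Hence $\mathrm{Guar}(\Gamma)\le\overline R^{\rm BIC}(\mu,\eta)$.*

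*Proof.* See Appendix A.1. ∎

## 3 The Threshold

### 3.1 Statement of the Result

**Theorem 1.** *Let $n\ge2$, $0<\mu<1$, and $0\le\eta\le\mu$.*

*(i) If $\eta\ge\bar\eta(\mu)$, both benchmarks equal $\eta$. If $\eta=0$, both equal $a^*$.*

*(ii) If $0<\eta<\bar\eta(\mu)$, there is a finite mechanism $\Gamma$ with*
$$\underline R^{\rm DIC}(\mu,\eta)<\mathrm{Guar}(\Gamma)\le\overline R^{\rm BIC}(\mu,\eta).$$

Part (ii) follows from Lemma 1 and two propositions, according to whether $\underline R^{\rm DIC}(\mu,\eta)$ equals or exceeds $\eta$.

**Proposition 1.** *If $0<\eta<\bar\eta(\mu)$, some finite mechanism has $\mathrm{Guar}(\Gamma)>\eta$.*

**Proposition 2.** *If $0<\eta<\mu<1$ and $\underline R^{\rm DIC}(\mu,\eta)>\eta$, some finite mechanism has $\mathrm{Guar}(\Gamma)>\underline R^{\rm DIC}(\mu,\eta)$.*

### 3.2 The Equivalence Region

We use three results of Bachrach et al. (2026).

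- **(B1)** With two bidders, $\mathrm{OPT}^{\rm BIC}(F_k\times F_k)=\eta_k$ (their Proposition 1).
- **(B2)** With two bidders and $\bar\eta(\mu)<\eta<\mu$, some feasible i.i.d. distribution has optimal Bayesian revenue $\eta$ (their Theorem 3(i)).
- **(B3)** A dominant-strategy mechanism earns at least $a^*$ whenever $\mathbb E_G[v_{(1)}]=\mu$. If one bidder draws from $F_{a^*}$ and the others have value zero, the optimal Bayesian revenue is $a^*$ (their Theorem 4).

*Proof of Theorem 1(i).* Adding bidders whose values are always zero changes neither the two statistics nor the optimal Bayesian revenue. For $\eta\ge\bar\eta(\mu)$, we therefore obtain $\overline R^{\rm BIC}\le\eta$ from (B1), (B2), or, when $\eta=\mu$, the bound by total surplus. The case $\eta=0$ is (B3). ∎

## 4 The Low-Competition Region

### 4.1 List Rules

A *list* is a finite sequence in $V$. A *list rule* $x$ assigns a feasible allocation to each profile of lists, with $x_i=0$ when bidder $i$'s list is empty.

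Fix $h\in(0,1)$ and put $q_\ell=(1-h)^\ell$. Let $A_1,\dots,A_n$ be independent *positions* with $\Pr(A_i\ge\ell)=q_\ell$ for $\ell=0,1,\dots$. A *path* is any sequence $z_i(1),z_i(2),\dots$ in $V$, with the convention $z_i(0)=0$. Let $\bar z_i(\ell)$ be its running maximum, and write $Z_i=z_i(A_i)$ and $\bar Z_i=\bar z_i(A_i)$.

Given a profile of paths $z$, let $x(\ell_1,\dots,\ell_n)$ be the allocation when each bidder $i$ lists the first $\ell_i$ entries of her path. Define
$$P_i=\sum_{\ell=1}^{A_i}z_i(\ell)\,\big[x_i(\ell,A_{-i})-x_i(\ell-1,A_{-i})\big],\qquad \mathcal R(x,z)=\mathbb E\sum_iP_i .$$
Thus $P_i$ prices each change in allocation at the entry that caused it. We say that $x$ *secures* a function $b:V^n\to\mathbb R$ if $\mathcal R(x,z)\ge\mathbb E[b(Z)]$ for every $z$.

The variables $Z_1,\dots,Z_n$ are independent. Nevertheless, securing $b$ yields a guarantee under arbitrary correlation.

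**Lemma 2.** *Suppose a list rule secures a continuous function $b$, and let $\delta>2nh\|b\|_\infty$. Then some finite mechanism earns at least $\mathbb E_G[b]-\delta$ in every obedient distribution with value marginal $G$, for every $G\in\Delta(V^n)$.*

*Proof.* Fix $\delta'\in(2nh\|b\|_\infty,\delta)$ and let $\kappa=(1-h)/h$, so that $\kappa\Pr(A_i=\ell-1)=q_\ell$.

**Step 1: Truncate the lists.** A message is a pair $s_i=(m_i,\hat v_i)$, where $m_i$ is a list of length $|m_i|\le L$ and $\hat v_i\in V$ is a *claim*. We also regard $s_i$ as the list obtained by appending $\hat v_i$ to $m_i$. For a function $f$ of bidder $i$'s list, let $\Delta_if=f(s_i)-f(m_i)$ if $|m_i|<L$, and $\Delta_if=0$ otherwise. Define
$$\Xi_0(s)=\kappa\sum_i\hat v_i\,\Delta_ix_i(\cdot,m_{-i})-b(\hat v)+\delta'.$$

Let $\mathbb E_z$ denote expectation when $s_i$ consists of the first $\min\{A_i,L\}+1$ entries of $z_i$. As $L\to\infty$, the expectation of the first term of $\Xi_0$ tends to $\mathcal R(x,z)$ uniformly in $z$. The laws of $A_i$ and $A_i+1$ are at total variation distance $h$. We can therefore fix $L$ such that $\mathbb E_z\Xi_0\ge0$ for all $z$.

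**Step 2: Construct the payments.** For $i=1,\dots,n$ in turn, define $t_i(m_i,s_{-i})$ by recursion on the length of the list:
$$t_i(\emptyset,s_{-i})=0,\qquad \kappa\,\Delta_it_i=t_i(m_i,s_{-i})+\Xi_{i-1}(s)\quad\text{if }|m_i|<L .$$
Then set $\Xi_i=\Xi_{i-1}+t_i-\kappa\Delta_it_i$.

By construction, $\Xi_i=0$ when $|m_i|<L$. Also, $t_i(\cdot,s_{-i})$ vanishes identically whenever $\Xi_{i-1}(\cdot,s_{-i})$ does. By induction, $\Xi_n$ vanishes unless every list has length $L$.

Telescoping gives $\mathbb E_z[t_i]=\kappa\,\mathbb E_z[\Delta_it_i]$, so $\mathbb E_z\Xi_n=\mathbb E_z\Xi_0\ge0$. For each $z$, exactly one message profile has all lists of length $L$, and every such profile arises from some $z$. Hence $\Xi_n\ge0$ everywhere, that is,
$$\sum_i\big[t_i+\kappa(\hat v_i\Delta_ix_i-\Delta_it_i)\big]\ge b(\hat v)-\delta'.\tag{1}$$

**Step 3: Elicit the claims.** Restrict entries and claims to $\{0,1/N,\dots,1\}$. With probability $1-\varepsilon$, implement $x(m)$ and the payments $t_i(m_i,s_{-i})$. With probability $\varepsilon$, give bidder $i$ the allocation $\hat v_i/n$ and charge $\hat v_i^2/(2n)$.

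A bidder's claim affects her own payoff only through the second component. In any obedient distribution it is therefore almost surely a grid point nearest to $v_i$. Appending the claim to her list is not profitable, so $\mathbb E[v_i\Delta_ix_i-\Delta_it_i]\le0$. Taking expectations in (1), revenue is at least
$$(1-\varepsilon)\Big(\mathbb E[b(\hat v)]-\delta'-\frac{n\kappa}{2N}\Big).$$
Since $b$ is uniformly continuous, large $N$ and small $\varepsilon$ give the result. ∎

### 4.2 Improving on the Second-Price Auction

For $k\in(0,1)$, let
$$\lambda=\frac{1-k}{\ln(1/k)}\in(k,1),\qquad u=(1-k)(1+k-2\lambda),$$
and
$$b_k(v)=1-u-\lambda(2-v_{(1)}-v_{(2)})=\lambda(v_{(1)}+v_{(2)}-2k)+k^2.$$
Under any feasible $G$,
$$\mathbb E_G[b_k]=\eta_k+\lambda(\mu-\mu_k+\eta-\eta_k).\tag{2}$$
We will approximately secure a mixture of $b_k$ and $v_{(2)}$.

Call $f:(0,1]\to[0,1]$ a *schedule* if $f$ is nonincreasing and $f(q)+\lambda\ln q$ is nondecreasing. Write $\int f$ for its integral over $(0,1]$. Call a schedule $Y$ *implementable* if
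$$\int_0^qY\le q-q^2/2\quad\text{for all }q .$$
By Border (1991), there is then a measurable $X\ge0$ with $X(q,q')+X(q',q)\le1$ and $\int_0^1X(q,q')\,dq'=Y(q)$ almost everywhere.

The next lemma supplies allocations for the top two bidders when the third stands at level $w$. Its three inequalities cover the cases in which both, one, or neither of the two is clearly above $w$.

**Lemma 3.** *For every $w\in[0,1]$ there are schedules $Y$ and $g$, with $Y$ implementable, and numbers $0\le\alpha\le\min\{1/2,g(1)\}$ and $0\le\beta\le\min\{Y(1),1-\int g\}$, such that*
$$2\textstyle\int Y-2(1-w)Y(1)\ge1-u,\tag{3}$$
$$\textstyle\int g-(1-w)g(1)+w\beta\ge1-u-\lambda(1-w),\tag{4}$$
$$2w\alpha\ge1-u-2\lambda(1-w).\tag{5}$$

*Proof.* See Appendix A.2. ∎

*Proof of Proposition 1.* Choose $k$ with $\eta_k=\eta$. Since $\eta<\bar\eta(\mu)$, we have $\mu_k<\mu$. Fix $\gamma>0$ with $3\gamma<\lambda(\mu-\mu_k)$.

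**Step 1: Construct a rule for the top two bidders.** If some list is empty, allocate nothing. Otherwise rank bidders by their largest entries, breaking ties by index. Only the top two can receive the good. Let $w$ be the largest entry of any other bidder ($w=0$ if $n=2$), and take $Y,X,g,\alpha,\beta$ for this $w$.

A member of the top pair is *active* if she has an entry above $w+\gamma$, and *waiting* otherwise. If an active bidder $i$ has $\ell$ entries after the first such entry, draw $Q_i$ uniformly from $(q_{\ell+1},q_\ell]$. The *pair rule* allocates as follows.

- If both are active, $i$ receives $X(Q_i,Q_j)$ and $j$ receives $X(Q_j,Q_i)$.
- If only $i$ is active, she receives $g(Q_i)$. Her partner receives $\beta(1-g(Q_i))/(1-\int g)$, interpreted as zero if $\int g=1$.
- If both are waiting, each receives $\alpha$.

**Step 2: Bound its revenue.** Fix $z$, a pair $\{i,j\}$, and positive positions for the other bidders. This fixes $w$. Let $e_i\ge1$ be the first position at which $i$ outranks all bidders outside the pair. Let $\tau_i\ge e_i$ be the first position with an entry above $w+\gamma$. Either may be infinite.

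The pair is selected exactly when $A_i\ge e_i$ and $A_j\ge e_j$. On this event, the other bidders contribute nothing to $\sum P_i$. Moreover, $i$'s allocation is zero before position $e_i$, and $z_i(e_i)=\bar z_i(e_i)\ge w$.

Condition further on which of the two are active. The positions remain independent, and an active bidder's $Q_i$ is uniform on $(0,1]$. A waiting bidder's allocation changes only at $e_i$, so $P_i$ is at least $w$ times her allocation.

Now let $i$ be active. Put $f=Y$ if $j$ is active and $f=g$ otherwise. Averaged over $A_j$, her allocation at positions in $[e_i,\tau_i)$ is $\beta$ or $\alpha$, respectively, and so is at most $f(1)$. At position $\tau_i+\ell$ it is the mean $f_\ell$ of $f$ on $(q_{\ell+1},q_\ell]$.

Let $d_\ell=f_\ell-f_{\ell-1}$, with $f_{-1}=f(1)$, and let $\lambda'=-\lambda\ln(1-h)/h$. Since $f$ is a schedule, $0\le d_\ell\le\lambda'h$. Also $\sum_\ell q_\ell d_\ell=\int f-f(1)$. Therefore, conditionally,
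$$\mathbb E P_i\ \ge\ wf(1)+\sum_{\ell\ge0}q_\ell\, z_i(\tau_i+\ell)\,d_\ell\ \ge\ \textstyle\int f-(1-w)f(1)-\lambda'\,\mathbb E[1-Z_i].$$

Let $\hat Z_i=Z_i$ for an active bidder and $\hat Z_i=w$ for a waiting one. By (3)–(5), in all three cases
$$\mathbb E[P_i+P_j]\ge1-u-\lambda'\,\mathbb E[2-\hat Z_i-\hat Z_j].\tag{6}$$
Let $\mathcal B$ be the event that all lists are nonempty and the selected pair satisfies
$$Z_{(1)}+Z_{(2)}>\hat Z_i+\hat Z_j+2\gamma .$$
Some list is empty with probability at most $nh$, and $\lambda'\to\lambda$ as $h\to0$. Thus, for small $h$ and all $z$, the pair rule has
$$\mathcal R\ge\mathbb E[b_k(Z)]-3\gamma-2\Pr(\mathcal B).\tag{7}$$

**Step 3: Recover the loss on $\mathcal B$.** For $\delta\in\{\gamma,1\}$, give bidder $i$ the score $S_i=\min\{\bar Z_i,Z_i+\delta\}\ge Z_i$. The *$\delta$-auction* allocates to the highest score, breaking ties by index, unless that bidder's list is empty.

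Fix $A_{-i}$ and let $p$ be the highest rival score. As $i$'s position advances, she gains the good only at entries of at least $p-\delta$, and loses it only at entries of at most $p-\delta$. She first gains it when her running maximum first becomes a winning score, and the entry there is at least $p$. Hence
$$P_i\ge(p-\delta)\,x_i(A)+\delta\cdot\mathbf 1\{i\text{ wins at some position }\ell\le A_i\}.$$
It follows that $\sum_iP_i\ge S_{(2)}\ge Z_{(2)}$. The sum exceeds $S_{(2)}$ by at least $\delta$ if some loser's running maximum is above the winning score.

On $\mathcal B$, one of the two auctions has $\sum_iP_i\ge Z_{(2)}+\gamma$, as the following cases show.

- If both members of the pair are waiting, all values are at most $w+\gamma$, so $\mathcal B$ does not occur.
- If both are active, $\mathcal B$ requires that one of them has current value below $w$. Then $Z_{(2)}\le w<\bar Z_{(2)}-\gamma$, and the $1$-auction collects at least $\bar Z_{(2)}$.
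- If only $i$ is active, then $Z_{(2)}\le w+\gamma$. Were $i$ to win the $\gamma$-auction, we would have $Z_{(1)}\le Z_i+\gamma$, contradicting $\mathcal B$. So she loses to a score of at most $w+\gamma<\bar Z_i$.

The equal mixture of the two auctions therefore has
$$\mathcal R\ge\mathbb E[Z_{(2)}]+\tfrac\gamma2\Pr(\mathcal B).\tag{8}$$

**Step 4: Combine the rules.** Put weight $\theta=\gamma/5$ on the pair rule and $1-\theta$ on this mixture. Since $2\theta\le(1-\theta)\gamma/2$, inequalities (7) and (8) show that the result secures
$$(1-\theta)v_{(2)}+\theta(b_k-3\gamma)$$
for all small $h$. By (2), the expectation of this function under any feasible $G$ is $\eta+\theta[\lambda(\mu-\mu_k)-3\gamma]>\eta$. Lemma 2, with $h$ small, completes the proof. ∎

*An explicit gap.* With two bidders, we may treat both as active from their first entry, with $w=0$. Then (6) and Lemma 2 show that finite mechanisms guarantee any amount below $\mathbb E_G[b_k]$, for every $k$.

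Let $G^\circ$ be $F_{1/2}\times F_{1/2}$ conditioned on $v\ne(1,1)$. It has $\mu=\frac43\ln2$ and $\eta=\frac23$. Consider any dominant-strategy mechanism. Given $v_j<1$, bidder $i$'s value has distribution $F_{1/2}$, so by Myerson's formula her expected payment is at most the expectation of $x_i\mathbf 1\{v_i=1\}$. Given $v_j=1$, she pays at most $x_i$. Revenue is thus at most $\Pr(v_{(1)}=1)=\frac23$. Taking $k=0.433$ gives
$$\underline R^{\rm DIC}=\tfrac23,\qquad \overline R^{\rm BIC}>0.678 .$$
Here the SPA is the best dominant-strategy mechanism, but another mechanism guarantees more.

### 4.3 Improving on Other Dominant-Strategy Mechanisms

When the SPA is not the best dominant-strategy mechanism, we need only the following properties of nearly optimal ones. Write $T=\sum_it_i$.

**Lemma 4.** *Under the hypotheses of Proposition 2, there is a function $b(v)=\lambda_1v_{(1)}+\lambda_2v_{(2)}+\lambda_0$ with*
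$$\lambda_1,\lambda_2>0,\qquad \sigma:=1-\lambda_0-\lambda_1-\lambda_2>0,\qquad \lambda_1\mu+\lambda_2\eta+\lambda_0=\underline R^{\rm DIC}(\mu,\eta),$$
*and with the following property. For every $\rho>0$, some dominant-strategy mechanism with $x_i(0,\cdot)=t_i(0,\cdot)=0$ satisfies*
$$T(v)\ge b(v)-\rho+\sigma\mathbf 1\{v_{(2)}=1\}\quad\text{for all }v.\tag{9}$$

*Proof.* See Appendix A.3. ∎

The idea is to inflate each bid by an equal-revenue random variable of scale $\varepsilon$. This costs at most $\varepsilon$ per bidder, although the variable has mean of order $\varepsilon\ln(1/\varepsilon)$. The inflation is therefore profitable unless it is blocked by the upper bound on values. If two bidders are often blocked, independence forces them to be blocked together, and the seller collects the slack $\sigma$.

*Proof of Proposition 2.* Let $\underline\lambda=\min\{\lambda_1,\lambda_2\}$. Choose an integer $J$, and then $\varepsilon,\omega\in(0,1)$, such that
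$$\underline\lambda J2^{-n-2}\ge n+2,\qquad \varepsilon2^J\le1,\qquad \sigma4^{-J-3}\ge(n+2)\varepsilon,$$
$$(1-\omega)\,\underline\lambda\,2^{-(J+2)n}\ge(n+2)\omega .$$
Take $(x,t)$ from Lemma 4 with $\rho=\omega\varepsilon$. Let $h=1-2^{-1/K}$ for a positive integer $K$.

**Step 1: Construct two list rules.** The first rule applies $x$ to the running maxima. A bidder's allocation then changes only at entries that equal her running maximum. By incentive compatibility, each term of $P_i$ is at least the corresponding change in $t_i$. So this rule has $\mathcal R\ge\mathbb E[T(\bar Z)]$.

For the second rule, let $\zeta(0)=0$ and $\zeta(\ell)=\min\{1,\varepsilon/q_\ell\}$ for $\ell\ge1$. Apply $x$ to the inflated bids
$$\tilde Z_i=\min\{1,Z_i+\zeta(A_i)\}.$$
A bidder with value $y\ge0$ optimally reports $\min\{1,y\}$. Hence $z_i(\ell)+\zeta(\ell)$, multiplied by the change in $x_i$ at position $\ell$, is at least the change in $t_i$. For fixed $A_{-i}$, summation by parts bounds the expected contribution of $\zeta$:
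$$\sum_{\ell\ge1}q_\ell\zeta(\ell)[x_i(\ell)-x_i(\ell-1)]=\sum_{\ell\ge1}\big[\min\{q_\ell,\varepsilon\}-\min\{q_{\ell+1},\varepsilon\}\big]x_i(\ell)\le\varepsilon .$$
So this rule has $\mathcal R\ge\mathbb E[T(\tilde Z)]-n\varepsilon$.

Mix the two rules with weights $1-\omega$ and $\omega$. By (9),
$$\mathcal R\ge\mathbb E[b(Z)]+(1-\omega)D_1+\omega D_2-(n+1)\omega\varepsilon,\tag{10}$$
where
$$D_1=\mathbb E[b(\bar Z)-b(Z)]\ge0,\qquad D_2=\mathbb E[b(\tilde Z)-b(Z)]+\sigma\Pr(\tilde Z_{(2)}=1)\ge0 .$$

**Step 2: Show that one of the gains is large.** Fix $z$ and label bidders so that bidder 1 maximizes $\Pr(\tilde Z_i=1)$. The sum $v_{(1)}+v_{(2)}$ equals $\max_{i\ne1}v_i$ plus a nondecreasing function of $v$. Thus, for $v'\ge v$,
$$b(v')-b(v)\ge\underline\lambda\,\big(\max_{i\ne1}v_i'-\max_{i\ne1}v_i\big).\tag{11}$$
For $r=1,\dots,J$, let $I_r=\{rK,\dots,(r+1)K-1\}$, so that $\Pr(A_i\in I_r)=2^{-r-1}$. Let $\pi_r=\max_{i\ne1}\bar z_i(rK)$.

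*Case 1: some $j\ne1$ has $\Pr(\tilde Z_j=1)\ge2^{-J-3}$.* The same holds for bidder 1. By independence, $D_2\ge\sigma4^{-J-3}$.

*Case 2: for some $r$, every $j\ne1$ has $\Pr(A_j\in I_r,\ Z_j<\pi_r-\varepsilon2^{r-1})\ge2^{-r-2}$.* These events occur together with probability at least $2^{-(J+2)n}$. When they do, $\max_{j\ne1}\bar Z_j\ge\pi_r$. By (11), $D_1\ge\underline\lambda\,\varepsilon\,2^{-(J+2)n}$.

*Case 3: neither holds.* Then for each $r$ some $j\ne1$ has
$$\Pr\big(A_j\in I_r,\ Z_j\ge\pi_r-\varepsilon2^{r-1},\ \tilde Z_j<1\big)\ge2^{-r-3}.$$
Let $E_r$ be the intersection of this event with $\{A_i<rK\text{ for all }i\ne1,j\}$. The events $E_r$ are disjoint, and $\Pr(E_r)\ge2^{-r-n-1}$. On $E_r$,
$$\tilde Z_j\ge Z_j+\varepsilon2^r\ge\max\{Z_j,\pi_r\}+\varepsilon2^{r-1}\ge\max_{i\ne1}Z_i+\varepsilon2^{r-1}.$$
By (11), $D_2\ge\underline\lambda J2^{-n-2}\varepsilon$.

**Step 3: Conclude.** In every case, $(1-\omega)D_1+\omega D_2\ge(n+2)\omega\varepsilon$. By (10), the mixed rule secures $b+\omega\varepsilon$. The constant $\omega\varepsilon$ does not depend on $K$, so Lemma 2 with $K$ large proves the proposition. ∎

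This completes the proof of Theorem 1.

## A Omitted Proofs

### A.1 Proof of Lemma 1

The first two steps adapt the minimax argument of Hart and Schmeidler (1989). Let $M_i$ be the message sets, $M=\prod_iM_i$, and $u_i(v_i,m)$ the payoffs, with $|u_i|\le B$. Let $G_i$ be the marginals of $G$.

**Step 1: Set up an auxiliary game.** Consider a Borel map $\phi:V^n\to\Delta(M)$ from reports to messages. If type $v_i$ reports $r$ and then alters her message by a map $d:M_i\to M_i$, she gains
$$g_i^\phi(v_i,r,d)=\int\sum_m\big[\phi(m|r,v_{-i})\,u_i(v_i,d(m_i),m_{-i})-\phi(m|v)\,u_i(v_i,m)\big]\,G(dv_{-i}|v_i).$$
Let $\mathcal K_i$ be the set of distributions of $(v_i,r,d)$ with first marginal $G_i$. It is convex and weakly compact.

For continuous $\phi$, the gain is bounded, Borel in $v_i$, and continuous in $r$. Because the first marginal is fixed, $\int g_i^\phi\,d\nu_i$ is continuous on $\mathcal K_i$ by the Scorza-Dragoni theorem. Its maximum is $\int\rho_i^\phi\,dG_i$, where $\rho_i^\phi(v_i)=\max_{r,d}g_i^\phi(v_i,r,d)\ge0$.

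**Step 2: Make the expected gains small.** Fix $(\nu_i)\in\prod_i\mathcal K_i$. For a Borel strategy $s_i:V\to\Delta(M_i)$, let $\Psi_is_i$ be the strategy that draws $(r,d)$ from $\nu_i(\cdot|v_i)$, draws $m_i$ from $s_i(r)$, and sends $d(m_i)$.

The operator $\Psi_i$ is affine. Hence $s_i^N=\frac1N\sum_{j<N}\Psi_i^js_i$ satisfies $\|\Psi_is_i^N-s_i^N\|_1\le2/N$ at every value. For the product $\phi$ of these strategies, $\int g_i^\phi\,d\nu_i\le2B/N$.

By Lusin's theorem, each $s_i^N$ can be approximated by continuous strategies in $L^1$, under both $G_i$ and the law of $r$. So the infimum of $\sum_i\int g_i^\phi\,d\nu_i$ over continuous $\phi$ is nonpositive.

This objective is affine in each argument and continuous in the one that ranges over a compact set. The minimax theorem (Fan, 1953) therefore yields continuous maps $\phi^j$ with $\sum_i\int\rho_i^{\phi^j}dG_i\le2^{-j}$.

**Step 3: Pass to the limit.** By Mazur's lemma in $L^2(G)$, we may replace the $\phi^j$ by convex combinations of their tails that converge $G$-almost everywhere. Since $\rho_i^\phi$ is convex in $\phi$, the bounds are preserved. Thus $\rho_i^{\phi^j}\to0$ almost everywhere.

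Let $C$ be the Borel set on which $\phi^j$ converges, and let $\phi$ be the limit. Define a direct mechanism as follows. On $C$, implement the outcome of $\Gamma$ under $\phi$. Off $C$, keep the good and charge every bidder $B$.

At every report profile, a bidder's payoff is at most the lower limit of her payoffs under the $\phi^j$, with convergence on $C$. Almost every type assigns probability one to $C$ when truthful. By Fatou's lemma, almost no type gains from any misreport. Taking $d$ to be the opt-out gives interim individual rationality. Taking $r=v_i$ shows that the distribution generated by $G$ and $\phi$ is obedient. ∎

### A.2 Proof of Lemma 3

Let $c=1-u-2\lambda=k^2-2\lambda k<0$. On $[k,1]$ define
$$y(p)=1-p+\lambda\ln p,\qquad \nu(p)=2\lambda+c/p-1-\lambda\ln p .$$
The function $y$ is strictly concave, vanishes at $k$ and $1$, and peaks at $\lambda$. Integration gives $u=2\int_k^1y>0$.

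**Step 1: Bound $\nu$.** We claim that $\nu(k)=0$ and that, for $w\in[k,1]$,
$$\nu(w)\le y(w),\qquad \nu(w)\le(1-w)/4,\qquad 2(1-w)\nu(w)\le u.\tag{A.1}$$
Differentiation verifies $w[y(w)-\nu(w)]=2\int_k^wy$, which gives $\nu(k)=0$ and the first bound.

Let $D=1+k-2\lambda=u/(1-k)$ and $\xi=(1-k)/(1+k)$. Since
$$\ln(1/k)=2\sum_{j\ge0}\frac{\xi^{2j+1}}{2j+1}\ge\frac{2\xi}{1-\xi^2/3},$$
we have $D\ge D_0:=(1-k)^2/(3(1+k))$. Using $\ln(w/k)\ge2(w-k)/(w+k)$,
$$\nu(w)=(2\lambda-k)\Big(1-\frac kw\Big)-\lambda\ln\frac wk\le\chi\,(1-w-D),\qquad \chi:=\frac{k(w-k)}{w(w+k)}\le\frac14 .$$
This gives the second bound.

For the third, write $e=w-k=s(1-k)$ with $s\in[0,1]$. Since $1-w-D\le(1-s)(1-k-D_0)$,
$$2(1-w)\nu(w)\le4(1-s)^2(1+2k)\,\chi D_0 .$$
It suffices to show that $4(1-s)^2(1+2k)\chi\le1-k$, which rearranges to
$$12s(1-s)^2k+4(1-s)^2e\le2k+3e+e^2/k .$$
If $s\ge1/7$, this holds because $12s(1-s)^2\le16/9$ and $4(1-s)^2<3$. If $s<1/7$, it holds because $12s(1-s)^2<7/4$ and $e\le k/4+e^2/k$.

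**Step 2: Choose $Y$.** The integral $\int_p^1[y(q)-y(p)]\,dq$ is positive at $p=k$ and negative at $p=\lambda$. Let $p_1\in(k,\lambda)$ be its first zero. For $p\in[k,p_1]$, define the schedule
$$Y_p(q)=\begin{cases}1-q,&q\le p,\\ y(p)-\lambda\ln q,&q>p.\end{cases}$$
For $q>p$, we have $1-q-Y_p(q)=y(q)-y(p)$. This difference is first nonnegative and then nonpositive, and its integral over $[p,1]$ is nonnegative. So $Y_p$ is implementable.

Suppose $w\le p_1$, and take $Y=Y_p$ with $p=\max\{k,w\}$. The left side of (3) is
$$1-2\int_p^1y+2(w-p)y(p)\ge1-u .$$

Suppose $w>p_1$. Mixtures of $Y_{p_1}$ and the constant $1/2$ are implementable schedules with integral $1/2$. Their values at $1$ cover $[y(p_1),1/2]$. For them, (3) reads $2(1-w)Y(1)\le u$. The schedule $Y_{p_1}$ satisfies this, because $2(1-p_1)y(p_1)=2\int_{p_1}^1y\le u$. Choose the mixture with the largest $Y(1)$ that satisfies it.

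In either case, (A.1) gives $Y(1)\ge\nu(w)$ whenever $w\ge k$.

**Step 3: Choose $g$, $\alpha$, and $\beta$ when capacity suffices.** For $p\in[k,1]$, let $g_p(q)=\min\{1,1+\lambda\ln(p/q)\}$. This is a schedule with
$$g_p(1)=p+y(p),\qquad \textstyle\int g_p=g_p(1)+\lambda(1-p).$$
Write $C(p)=1-\int g_p$ for the unused capacity. With $g=g_p$, inequality (4) becomes
$$w\,(g_p(1)+\beta)\ge\lambda(p+w)+c.\tag{A.2}$$

If $w\le k$, take $p=k$ and $\beta=0$. Then (A.2) reduces to $(k-w)(\lambda-k)\ge0$. If $w>k$ and $\nu(w)\le C(w)$, take $p=w$ and $\beta=\max\{0,\nu(w)\}$. Then (A.2) holds by the definition of $\nu$.

In both cases take $\alpha=\min\{1/2,g_p(1)\}$. Inequality (5) reads $2w\alpha\ge2\lambda w+c$. For $\alpha=1/2$, it holds at $w=0$ and $w=1$, hence for all $w$. For $\alpha=g_p(1)$, it follows from (A.2), since $\beta\le y(p)\le g_p(1)$ and $p\ge w$.

**Step 4: Treat the remaining case.** Suppose $w>k$ and $\nu(w)>C(w)$. Since $\nu(k)=0<C(k)$, some $p\in(k,w)$ has $\nu(p)=C(p)$. Use the objects already constructed for level $p$.

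Inequality (3) only becomes easier as the level rises. Inequality (4) is affine in the level and holds at $p$. At level $1$ it reads $1\ge1-u$, because $\int g_p+\beta=1$. Hence it holds at $w$.

Finally, $\ln(1/p)\ge2(1-p)/(1+p)$ and (A.1) give
$$\frac{1-p}4\ge C(p)=(1-g_p(1))\Big(1-\frac{1-p}{\ln(1/p)}\Big)\ge(1-g_p(1))\,\frac{1-p}2 .$$
So $g_p(1)\ge1/2$. Then $\alpha=1/2$, and (5) holds. ∎

### A.3 Proof of Lemma 4

Write $W=\underline R^{\rm DIC}(\mu,\eta)$. It is without loss to consider monotone allocation rules with the payments $t_i=v_ix_i-\int_0^{v_i}x_i(s,v_{-i})\,ds$. For these, $0\le T\le1$.

**Step 1: Show that $W>a^*$.** Let $\lambda^*=1/\ln(1/a^*)$ and fix $0<r<\min\{a^*,\eta\}$. Let $\psi\ge0$ be a nonzero smooth function with compact support in $(a^*,1)$. For small $\varepsilon\ge0$, define the nondecreasing functions
$$p_\varepsilon(v)=\max\{0,\ \lambda^*(v-a^*)+\varepsilon^2-\varepsilon r\psi(v)\},\qquad H_\varepsilon(v)=\int_0^v\frac{p_\varepsilon'(s)}s\,ds .$$
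Integration by parts gives $vH_\varepsilon(v)-\int_0^vH_\varepsilon=p_\varepsilon(v)$ and
$$H_\varepsilon(1)=1-\varepsilon r\int_0^1\frac{\psi(s)}{s^2}\,ds+O(\varepsilon^2)\le1 .$$

Consider the following rule, with ties broken by index. If $v_{(2)}<r$, the highest bidder receives $H_0(v_{(1)})$. Otherwise she receives $H_\varepsilon(v_{(1)})$, and every other bidder with value at least $r$ receives $\varepsilon\psi(v_{(1)})$. On the support of $\psi$, the function $H_\varepsilon$ is bounded away from $0$ and $1$. So the rule is feasible and monotone for small $\varepsilon$.

If $v_{(2)}<r$, revenue is $p_0(v_{(1)})$. If $v_{(2)}\ge r$, the second-highest bidder pays $\varepsilon r\psi(v_{(1)})$, and the highest pays
$$p_\varepsilon(v_{(1)})+\int_0^{v_{(2)}}H_\varepsilon-\varepsilon\psi(v_{(2)})(v_{(2)}-r)\ \ge\ p_\varepsilon(v_{(1)})$$
for small $\varepsilon$. Thus
$$T\ge\lambda^*(v_{(1)}-a^*)+\varepsilon^2\mathbf 1\{v_{(2)}\ge r\}.$$
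Since $\lambda^*(\mu-a^*)=a^*$ and $\Pr(v_{(2)}\ge r)\ge\eta-r$, we obtain $W\ge a^*+\varepsilon^2(\eta-r)>a^*$.

**Step 2: Find a supporting plane.** The guarantee of a fixed mechanism is a convex function of the two statistics on the triangle $\{0\le\eta'\le\mu'\le1\}$. It has a supporting affine function at the interior point $(\mu,\eta)$. Considering point masses shows that this function, evaluated at $(v_{(1)},v_{(2)})$, is at most $T(v)$.

Affine functions that are at most $1$ on the triangle and nonnegative at $(\mu,\eta)$ form a compact set. Take a limit along mechanisms whose guarantees approach $W$. This gives
$$b(\mu',\eta')=\lambda_1\mu'+\lambda_2\eta'+\lambda_0$$
with $b(\mu,\eta)=W$ and $b\le\underline R^{\rm DIC}$ on the triangle. Moreover, for every $\rho>0$, some mechanism has $T(v)\ge b(v_{(1)},v_{(2)})-\rho$ for all $v$.

**Step 3: Sign the coefficients.** The surplus bound gives $b(\eta,\eta)\le\eta<W$, so $\lambda_1>0$. By (B3) and Step 1, $b(\mu,0)\le a^*<W$, so $\lambda_2>0$.

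Clearly $b(1,1)\le1$. Suppose equality holds. By (B1), $b(\mu_k,\eta_k)\le\eta_k$, so
$$\lambda_1(1-\mu_k)+\lambda_2(1-\eta_k)\ge1-\eta_k .$$
As $k\to1$, we have $1-\eta_k=(1-k)^2$ and $1-\mu_k=O((1-k)^3)$. Hence $\lambda_2\ge1$. But then $W=1-\lambda_1(1-\mu)-\lambda_2(1-\eta)\le\eta$, a contradiction. So $\sigma>0$.

**Step 4: Modify the mechanism at the boundary.** Take a mechanism with $T\ge b-\rho$ and set $x_i(0,\cdot)=0$. Whenever some bidder reports $1$, allocate the good uniformly among those who do. The rule remains monotone.

If no value equals $1$, revenue is unchanged. If only $v_i$ equals $1$, revenue becomes $1-\int_0^1x_i(s,v_{-i})\,ds$. This is at least the original revenue, which was the realized surplus minus all bidders' utilities. If $v_{(2)}=1$, revenue is $1=b(1,1)+\sigma$. This proves (9). ∎
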